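\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label={\upshape(\roman*)}}
\usepackage{hyperref}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\linspan}{span}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\allowdisplaybreaks

\begin{document}

\title[Sharp rates for nonlinear SPDEs]{Sharp approximation rates for nonlinear SPDEs\\ using neural networks in the Wiener chaos expansion}
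\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove approximation rates for deterministic and random neural networks in the truncated Wiener chaos expansion of semilinear stochastic partial differential equations (SPDEs) with nonlinear Lipschitz coefficients. The rates hold for every orthonormal basis in time, in every $L^p$ with $p<\infty$, and uniformly along sample paths. In mean square and for the usual bases, we match them by lower bounds in all truncation parameters. We also show that the best worst-case error attainable with $n$ Wick polynomials has exact order $1/\log n$ when the square root of the noise covariance has finite trace.
\end{abstract}

\maketitle

\section{Introduction}

Let $T>0$ and let $H$ be a real separable Hilbert space. The subject of this paper is the $H$-valued stochastic partial differential equation
\begin{equation}\tag{SPDE}\label{SPDE}
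dX_t=\big(AX_t+F(t,X_t)\big)dt+B(t,X_t)\,dW_t,\quad t\in[0,T],\qquad X_0=\chi_0 .
\end{equation}
Here $A$ generates a $C_0$-semigroup, $W$ is a Brownian motion whose covariance has summable eigenvalues $(\lambda_i)_{i\in\N}$, and $F,B$ are Lipschitz in the state. The solution has an expansion $X_t=\sum_\alpha x_\alpha(t)\xi_\alpha$ in Wick polynomials $\xi_\alpha$, whose coefficients are called propagators. It is truncated to a finite index set $\J_{I,J,K}$ by keeping $I$ noise modes, $J$ basis functions in time, and polynomials of degree at most $K$.

Neufeld and Schmocker \cite{NS} proposed to replace the propagators by neural networks with $N$ neurons. For Lipschitz coefficients they proved convergence in $L^p(\Omega;C^0([0,T];H))$, without a rate. Their quantitative results \cite[Theorems~4.8 and~4.10]{NS} concern affine coefficients and the mean square error at time $T$. These results assume regularity of the unknown propagators, and their network term contains a sum over $\J_{I,J,K}$ that is not bounded there. They also impose a condition on the basis in time which, as Remark~\ref{RemBasis} shows, no basis satisfies.

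Truncation errors have been estimated in several other settings. For linear SPDEs and the cosine basis, mean square bounds at fixed times go back to Lototsky, Mikulevicius and Rozovskii \cite{LMR}; see also \cite{LS}. For nonlinear equations, the closest results that we know concern finite dimensional backward equations \cite{BL,DD,WWZ}. In particular, \cite[Section~2.4]{DD} bounds the mean square truncation error of a Wiener functional by its Malliavin derivatives and deduces the order $J^{-1/2}$ for piecewise constant bases and SDEs with $C^2$ coefficients. In \cite{WWZ} the order $J^{-1/2}+K^{-r/2}$ is obtained for such bases and $C^r$ data. A factorial rate in $K$ is stated for smooth scalar SDEs in \cite{HPS}, but it fails for nonlinear coefficients (Remark~\ref{RemFactorial}). Other network architectures based on the chaos expansion are studied in \cite{EM,Shi,KLS}; the best $n$-term rates in \cite{KLS} assume that the chaos coefficients are compressible.

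We prove rates for nonlinear SPDEs under assumptions on the data alone. Suppose that $F,B$ and their first $r-1$ derivatives are Lipschitz, so that $r=1$ requires no differentiability. For the cosine or Haar basis and a quasi-contractive semigroup, our estimate reads
\begin{equation}\label{EqIntro}
\E\bigg[\sup_{t\le T}\Big\|X_t-\sum_{\alpha\in\J_{I,J,K}}\varphi_\alpha(t)\xi_\alpha\Big\|_H^2\bigg]^{\frac12}
\le C\bigg(\Big(\sum_{i>I}\lambda_i\Big)^{\frac12}+\sqrt{\frac{\log(eJ)}{J}}+K^{-\frac r2}+\omega(\mathcal H_N)\bigg).
\end{equation}
All networks $\varphi_\alpha$ share one hidden layer of $N$ neurons, and $\omega(\mathcal H_N)$ is the worst error of this layer on a single deterministic function with the regularity of the data. We prove that \eqref{EqIntro} is the exact order of the worst-case error. We also treat arbitrary bases, arbitrary $C_0$-semigroups, higher moments, and random networks. For moments $p>2$ and non-affine coefficients our exponent of $K$ is smaller, and we do not know whether it is optimal. Finally, we optimize over all index sets. For $r=1$ and $\sum_i\sqrt{\lambda_i}<\infty$, accuracy $\varepsilon$ at a fixed time takes $\exp(\Theta(\varepsilon^{-1}))$ Wick polynomials in the worst case, whereas the sets $\J_{I,J,K}$ need at least $\exp(c\varepsilon^{-2})$.

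The proofs do not use Malliavin derivatives of higher order, which need not exist here. For $K$ we combine the rotation coupling of \cite{GY,GZ} with complex hypercontractivity and a conformal mapping argument that Eskenazis and Ivanisvili \cite{EI} used on the Hamming cube. For $J$ we apply the Maurey--Pisier inequality \cite{Pisier} in path space, and only in the discarded directions. This reduces the nonlinear problem to the supremum of a conditionally Gaussian process.

\subsection{Outline}
Section~\ref{SecSPDE} contains the assumptions and a quantitative Cameron--Martin theorem. The rates for neural networks follow in Section~\ref{SecAR}, and their optimality is the topic of Section~\ref{SecOpt}. The proofs are collected in Section~\ref{SecProofs}.

\subsection{Notation}
For a real or $H$-valued random variable, $\|\cdot\|_q$ is the norm of $L^q(\Omega)$ or $L^q(\Omega;H)$. For an $H$-valued process $Y$ we put
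\[
[Y]_q:=\sup_{t\in[0,T]}\|Y_t\|_q,\qquad [Y]^*_q:=\E\Big[\sup_{t\in[0,T]}\|Y_t\|_H^q\Big]^{1/q}.
\]
The $\beta$-H\"older seminorm of $f:[0,T]\to H$ is $|f|_\beta$, and $\|f\|_{L^2}$ is its $L^2$-norm in time. Unless stated otherwise, constants $C$ depend only on $T$, on the numbers $L,r,C_\lambda$ introduced below, and on the integrability exponent. They may change from line to line.

\section{Stochastic partial differential equations}\label{SecSPDE}

Let $Z$ be a separable Hilbert space and let $Q$ be a covariance operator on $Z$ with an orthonormal eigenbasis $(e_i)$ and eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$, where $0<C_\lambda:=\sum_i\lambda_i<\infty$. If $\dim Z<\infty$, we continue both sequences by zero. Let $(W^{(i)})_{i\in\N}$ be independent real Brownian motions with augmented filtration $(\mathcal F_t)_{t\in[0,T]}$, and let $W:=\sum_i\sqrt{\lambda_i}W^{(i)}e_i$.

\subsection{Mild solutions and their regularity}
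Set $B_i(t,x):=B(t,x)e_i$ if $\lambda_i>0$, and $B_i:=0$ otherwise. With $(S_t)$ the semigroup generated by $A$, a mild solution is a predictable process with square integrable paths such that
\[
X_t=S_t\chi_0+\int_0^tS_{t-s}F(s,X_s)\,ds+\sum_i\sqrt{\lambda_i}\int_0^tS_{t-s}B_i(s,X_s)\,dW^{(i)}_s .
\]
Spatial regularity is measured in a separable Hilbert space $V\subseteq H$ with $\|\cdot\|_H\le\|\cdot\|_V$.

\begin{assumption}\label{Ass}
There are $L\ge1$ and $r\in\N$ such that the following holds for all $s,t\in[0,T]$, $v\in V$, and $G\in\{F,B_1,B_2,\dots\}$.
\begin{enumerate}
\item $(S_t)$ is a $C_0$-semigroup on $H$ and restricts to one on $V$. On both spaces $\|S_t\|\le L$, and $\|S_tv-v\|_H\le L\sqrt t\,\|v\|_V$.
\item $G:[0,T]\times H\to H$ is Borel, $G(t,\cdot)$ is $r-1$ times Fr\'echet differentiable, and $D^lG(t,\cdot)$ is $L$-Lipschitz for $l=0,\dots,r-1$.
\item $G(t,v)\in V$ with $\|G(t,v)\|_V\le L(1+\|v\|_V)$, and
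\[
\|G(t,v)-G(s,v)\|_H\le L|t-s|^{1/2}(1+\|v\|_V).
\]
\item $\chi_0\in V$ is deterministic and $\|\chi_0\|_V\le L$.
\end{enumerate}
\end{assumption}

\begin{example}\label{ExSPDE}
With $H=V=\R^n$ and $A=0$, this covers Lipschitz SDEs with the usual $\frac12$-H\"older condition in time. It also covers reaction--diffusion equations, because only linear growth is required in $V$. Take $U=(0,1)^m$, $H=L^2(U)$, $V=W^{1,2}(U)$, the Neumann Laplacian $A$, and $F(t,x)=f\circ x$, $B_i(t,x)=(b\circ x)e_i$. If $f,b:\R\to\R$ are Lipschitz and $\sup_i\|e_i\|_{W^{1,\infty}(U)}<\infty$, then Assumption~\ref{Ass} holds with $r=1$.
\end{example}

\begin{proposition}\label{PropReg}
Under Assumption~\ref{Ass}, \eqref{SPDE} has a unique continuous mild solution $X$. For all $q\in[2,\infty)$, $s,t\in[0,T]$, and $\beta\in(0,\frac12)$, and with $X^*:=1+\sup_t\|X_t\|_V$,
\[
\|X^*\|_q\le C,\qquad \|X_t-X_s\|_q\le C|t-s|^{1/2},\qquad \big\||X|_\beta\big\|_q\le C_\beta .
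\]
\end{proposition}

\subsection{Wiener chaos expansion}
Let $(g_j)_{j\in\N}$ be any orthonormal basis of $L^2([0,T])$. The variables $\xi_{i,j}:=\int_0^Tg_j\,dW^{(i)}$ are independent and standard normal, and they generate $\mathcal F_T$ up to null sets. Let $\J$ be the set of $\alpha\in\N_0^{\N\times\N}$ with $|\alpha|:=\sum_{i,j}\alpha_{i,j}<\infty$. With the monic Hermite polynomials $h_n$, the Wick polynomials
\[
\xi_\alpha:=\prod_{i,j}\frac{h_{\alpha_{i,j}}(\xi_{i,j})}{\sqrt{\alpha_{i,j}!}},\qquad\alpha\in\J,
\]
form an orthonormal basis of $L^2(\Omega,\mathcal F_T)$. The set $\J_{I,J,K}$ consists of the $\alpha$ with $|\alpha|\le K$ that vanish outside $\{1,\dots,I\}\times\{1,\dots,J\}$.

For $J\in\N_0$, let $P_J$ be the orthogonal projection onto $\linspan\{g_1,\dots,g_J\}$. The basis enters our estimates only through
\begin{equation}\label{EqKappa}
\kappa_J:=\sup\big\{\|f-P_Jf\|_{L^2}:\ f\in W_0^{1,2}(0,T),\ \|f'\|_{L^2}\le1\big\}.
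\end{equation}
By Wirtinger's inequality and the compactness of $W_0^{1,2}\subset L^2$, every basis satisfies $0<\kappa_J\le T/\pi$ and $\kappa_J\to0$. Parseval's identity gives $\kappa_J\le T/(\pi J)$ for the cosine basis. Poincar\'e's inequality on dyadic intervals gives $\kappa_J\le 2T/(\pi J)$ for the Haar basis.

\begin{remark}\label{RemBasis}
In \cite[Assumption~4.4]{NS} it is required that $\sum_j\|g_j\|_{L^1}^2<\infty$. No orthonormal basis has this property. Indeed, the Rademacher functions $f_n$ satisfy $\sum_j\langle f_n,g_j\rangle^2=T$, while $\langle f_n,g_j\rangle^2\le\|g_j\|_{L^1}^2$ and $\langle f_n,g_j\rangle\to0$ as $n\to\infty$. Dominated convergence would give $T=0$. The equations $dX_t=f_n(t)\,dW^{(1)}_t$ also show that a uniform rate in $J$ needs some regularity in time.
\end{remark}

We call $p\in[2,\infty)$ \emph{admissible} if $p>2$, or if $p=2$ and $\|S_t\|_{L(H;H)}\le e^{Lt}$ for all $t\ge0$. Put
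\[
\theta_p:=\frac2\pi\arccos\Big(1-\frac2p\Big)\in(0,1],\qquad
\tau_I:=\Big(\sum_{i>I}\lambda_i\Big)^{1/2},\qquad \eta_K:=K^{-r\theta_p/2},
\]
so that $\theta_2=1$, and
\[
\mathcal E_{I,J,K}:=\tau_I+\sqrt{\kappa_J}+\eta_K,\qquad
\mathcal E^*_{I,J,K}:=\tau_I+\sqrt{\kappa_J\log(T/\kappa_J)}+\eta_K .
\]

\begin{theorem}[Quantitative Cameron--Martin]\label{ThmCM}
Let Assumption~\ref{Ass} hold and let $p\in[2,\infty)$. For all $I,J,K\in\N$ there are $\widehat x_\alpha\in C^0([0,T];H)$ such that $\widehat X:=\sum_{\alpha\in\J_{I,J,K}}\widehat x_\alpha\xi_\alpha$ satisfies
\[
[X-\widehat X]_p\le C\,\mathcal E_{I,J,K}\qquad\text{and, if $p$ is admissible,}\qquad[X-\widehat X]^*_p\le C\,\mathcal E^*_{I,J,K}.
\]
If $F(t,\cdot)$ and $B(t,\cdot)$ are affine, then $\eta_K$ can be replaced by $C^K/\sqrt{(K+1)!}$, both here and throughout Section~\ref{SecAR}.
\end{theorem}

Bounds for smaller exponents follow from Jensen's inequality. In particular, every $C_0$-semigroup in Assumption~\ref{Ass} admits a pathwise rate in every $L^p$.

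\section{Approximation rates for SPDEs}\label{SecAR}

In this section $H$ is a space of functions $U\to\R^d$, where $U\subseteq\R^m$. We fix an activation function $\rho:\R\to\R$ such that $(a,b)\mapsto y\rho(a^\top\cdot-b)$ is a Borel map from $\R^m\times\R$ to $H$ for each $y\in\R^d$. A \emph{hidden layer} with parameters $(a_n,b_n)_{n\le N}$ is the space
\[
\mathcal H_N:=\Big\{\sum_{n=1}^Ny_n\rho(a_n^\top\cdot-b_n):\ y_1,\dots,y_N\in\R^d\Big\}\subseteq H .
\]
An element of $C^0([0,T];\mathcal H_N)$ is a network whose linear readouts depend continuously on time. At each time it is a network of the kind used in \cite[Section~4]{NS}.

\subsection{Deterministic neural networks}
Define $\omega(\mathcal H_N):=\sup_{\|v\|_V\le1}\dist_H(v,\mathcal H_N)$.

\begin{theorem}[Approximation rates]\label{ThmDet}
Let Assumption~\ref{Ass} hold and let $p\in[2,\infty)$. For every hidden layer $\mathcal H_N$ and all $I,J,K\in\N$ there are $\varphi_\alpha\in C^0([0,T];\mathcal H_N)$ such that
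\begin{align*}
\Big[X-\sum_{\alpha\in\J_{I,J,K}}\varphi_\alpha\xi_\alpha\Big]_p&\le C\big(\mathcal E_{I,J,K}+\omega(\mathcal H_N)\big),\\
\Big[X-\sum_{\alpha\in\J_{I,J,K}}\varphi_\alpha\xi_\alpha\Big]^*_p&\le C\big(\mathcal E^*_{I,J,K}+\omega(\mathcal H_N)\big)\qquad\text{if $p$ is admissible.}
\end{align*}
\end{theorem}

\begin{example}\label{ExSob}
Let $U=(0,1)^m$ and $H=L^2(U)$, let $V$ embed continuously into $W^{s,2}(U)$ for some $s\in\N$, and let $\rho$ be real analytic and not a polynomial, for instance $\rho=\tanh$. By Mhaskar's theorem \cite[Theorem~2.1]{Mhaskar}, there are hidden layers with $\omega(\mathcal H_N)=O(N^{-s/m})$.
\end{example}

Time can also be an input of the network. This gives a rate in the architecture and the norm of the universal approximation theorem \cite[Theorem~3.6]{NS}.

\begin{corollary}\label{CorTime}
In the setting of Example~\ref{ExSob}, let Assumption~\ref{Ass} hold, let $p$ be admissible, and let $0<\nu<s/(2s+m)$. For all $I,J,K,N\in\N$ there are networks
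$\varphi_\alpha(t,u)=\sum_{n=1}^Ny_{\alpha,n}\rho(a_{0,n}t+a_{1,n}^\top u-b_n)$ such that
\[
\Big[X-\sum_{\alpha\in\J_{I,J,K}}\varphi_\alpha\xi_\alpha\Big]^*_p\le C'\big(\mathcal E^*_{I,J,K}+N^{-\nu}\big),
\]
where $C'$ does not depend on $I,J,K,N$.
\end{corollary}

\subsection{Random neural networks}
Now let $(a_n,b_n)_{n\in\N}$ be i.i.d.\ and independent of $\mathcal F_T$. The readouts of a random network are measurable functions of these parameters. We only need a mean square rate for one deterministic function at a time.

\begin{assumption}\label{AssRN}
There are $\nu>0$ and $C_\rho\ge1$ such that $\|\dist_H(v,\mathcal H_N)\|_2\le C_\rho N^{-\nu}\|v\|_V$ for all $v\in V$ and $N\in\N$.
\end{assumption}

\begin{theorem}[Approximation rates]\label{ThmRand}
Let Assumptions~\ref{Ass} and~\ref{AssRN} hold and let $p\in[2,\infty)$. For all $I,J,K,N\in\N$ there are random networks $\Phi_\alpha\in C^0([0,T];\mathcal H_N)$ such that
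\begin{align*}
\Big[X-\sum_{\alpha\in\J_{I,J,K}}\Phi_\alpha\xi_\alpha\Big]_p&\le C\big(\mathcal E_{I,J,K}+C_\rho N^{-\nu}\big),\\
\Big[X-\sum_{\alpha\in\J_{I,J,K}}\Phi_\alpha\xi_\alpha\Big]^*_p&\le C\Big(\mathcal E^*_{I,J,K}+C_\rho\Big(\frac{\log(eN)}N\Big)^{\nu}\Big)\qquad\text{if $p$ is admissible.}
\end{align*}
Here $C$ also depends on $\nu$.
\end{theorem}

By selecting a realization of the hidden layer, we obtain the first bound at any given time, and the second bound, for deterministic networks as well.

\begin{remark}
Take the space $H=W^{k,2}(U,w;\R^d)$, the activation function, the Student-distributed parameters, and the numbers $\gamma,\zeta_1$ from \cite[Theorem~4.10]{NS}. Its proof rests on the estimate $\|\dist_H(x|_U,\mathcal H_N)\|_2\le C'c(x)N^{-1/2}$ from \cite{NS23}, where $C'$ is independent of $x$ and $N$,
\[
c(x):=\sum_{|\mu|\le\lceil\gamma\rceil+2}\Big(\int_{\R^m}|\partial_\mu\mathscr Fx(\zeta)|^2\big(1+\|\zeta/\zeta_1\|^2\big)^{2\lceil\gamma\rceil+k+\frac{m+5}2}d\zeta\Big)^{1/2},
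\]
and $\mathscr F$ is the Fourier transform. The norm $c$ is equivalent to a Hilbert norm. So Assumption~\ref{AssRN} holds with $\nu=\frac12$ on $V=\{x|_U:c(x)<\infty\}$, equipped with a multiple of the quotient norm. For data in this space we retain the rate $N^{-1/2}$ of \cite{NS}, and the factor $(\sum_{\alpha\in\J_{I,J,K}}c(x_\alpha(T))^2)^{1/2}$ appearing there is replaced by a constant independent of $I,J,K$.
\end{remark}

\section{Optimality of the approximation rates}\label{SecOpt}

Assume that $\dim V\ge2$. Fix $L$ and $r$, and let $\mathfrak S_r$ be the set of solutions of all equations that satisfy Assumption~\ref{Ass} and $\|S_t\|_{L(H;H)}\le e^{Lt}$. We call the basis \emph{regular} if $\sup_JJ\kappa_J<\infty$, as the cosine and Haar bases are. In this section, constants may also depend on $H$, $V$, $(\lambda_i)$ and, in upper bounds, on $\sup_JJ\kappa_J$.

\subsection{Lower bounds for the truncated expansion}

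\begin{theorem}[Exact order]\label{ThmLow}
For a regular basis, uniformly in $I,J,K\in\N$ and in the hidden layer $\mathcal H_N$,
\begin{align*}
\sup_{X\in\mathfrak S_r}\inf_{(\varphi_\alpha)}\Big[X-\sum_{\alpha\in\J_{I,J,K}}\varphi_\alpha\xi_\alpha\Big]_2&\asymp\tau_I+\frac1{\sqrt J}+K^{-r/2}+\omega(\mathcal H_N),\\
\sup_{X\in\mathfrak S_r}\inf_{(\varphi_\alpha)}\Big[X-\sum_{\alpha\in\J_{I,J,K}}\varphi_\alpha\xi_\alpha\Big]^*_2&\asymp\tau_I+\sqrt{\frac{\log(eJ)}J}+K^{-r/2}+\omega(\mathcal H_N),
\end{align*}
where the infima are over $\varphi_\alpha\in C^0([0,T];\mathcal H_N)$. The lower bounds hold for every basis, and the first one holds already for the error at time $T$. On the subclass of affine equations, they hold with $c^K/\sqrt{(K+1)!}$ in place of $K^{-r/2}$, for some $c>0$.
\end{theorem}

\begin{remark}\label{RemFactorial}
Factorial decay in $K$ can fail even for one fixed equation all of whose coefficient derivatives are bounded by $1$. The solution of $dX_t=\frac18\sin(X_t)\,dt+\sin(X_t/2)\,dW^{(1)}_t$ with $X_0=\pi$ is $X_t=f(W^{(1)}_t)$, where $f(z)=4\arctan(e^{z/2})$. The bound in \cite[Theorem~3.3]{HPS} at $t=1$ would give $f=\sum_kc_kh_k/k!$ with bounded $(c_k)$. By Cauchy's estimate for the generating function of the $h_k$, this series converges locally uniformly on $\mathbb C$. Then $f$ would extend to an entire function, but $f'(z)=1/\cosh(z/2)$ has poles.
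\end{remark}

\begin{remark}
The lower bounds remain valid for $p>2$. So the terms in $I$ and $J$ and the term $\omega(\mathcal H_N)$ are sharp for all $p\ge2$. Our argument would give the exponent $r/2$ for $p>2$ if the Gaussian heat smoothing conjecture held for the conjugate exponent, but this conjecture is false in that range \cite{HI}.
\end{remark}

\subsection{Optimal index sets}
Let $x_\alpha(t):=\E[X_t\xi_\alpha]$. For any index set, these coefficients minimize the mean square error at time $t$.

\begin{theorem}[Best $n$-term rate]\label{ThmSparse}
Let $n\ge2$ be an integer.
\begin{enumerate}
\item If the basis is regular and $\sum_i\sqrt{\lambda_i}<\infty$, there is a set $\Lambda_n\subset\J$ with $|\Lambda_n|\le n$, depending only on $n$ and $(\lambda_i)$, such that
\[
\sup_{X\in\mathfrak S_1}\Big[X-\sum_{\alpha\in\Lambda_n}x_\alpha\xi_\alpha\Big]_2\le\frac C{\log n}.
\]
\item For every basis there is an $X\in\mathfrak S_1$, with values in a two-dimensional space, such that every $\Lambda\subset\J$ with $|\Lambda|\le n$ satisfies
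\[
\Big\|X_T-\sum_{\alpha\in\Lambda}x_\alpha(T)\xi_\alpha\Big\|_2\ge\frac c{\log n}.
\]
\end{enumerate}
The constants $c,C>0$ do not depend on $n$.
\end{theorem}

By \eqref{EqSplit} below, replacing the $x_\alpha$ in (i) by networks adds only $C\omega(\mathcal H_N)$. The sets $\J_{I,J,K}$ do not attain this rate. Since $|\J_{I,J,K}|\ge\binom{J+K}{K}\ge2^{\min(J,K)}$, the proof of Theorem~\ref{ThmLow} shows that their worst-case error with $n$ elements is at least $c/\sqrt{\log n}$.

\section{Proofs}\label{SecProofs}

\subsection{Proof of auxiliary results in Section~\ref{SecSPDE}}
For predictable $H$-valued processes $f$ and $b=(b_i)_{i\in\N}$, write
\[
\mathcal I_t(f,b):=\int_0^tS_{t-s}f_s\,ds+\sum_i\sqrt{\lambda_i}\int_0^tS_{t-s}b_{i,s}\,dW^{(i)}_s .
\]

\begin{lemma}\label{LemConv}
Let $q\ge2$ and suppose that $\mu(s):=(\|f_s\|_q^2+\sum_i\lambda_i\|b_{i,s}\|_q^2)^{1/2}$ is bounded. Then $\|\mathcal I_t(f,b)\|_q^2\le C\int_0^t\mu(s)^2ds$. If $q$ is admissible, then $\mathcal I(f,b)$ has a continuous version and
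\[
\E\sup_{s\le t}\|\mathcal I_s(f,b)\|_H^q\le C\int_0^t\mu(s)^qds.
\]
For $q>2$ the same holds with $V$ in place of $H$.
\end{lemma}
\begin{proof}
Minkowski's inequality bounds the $L^q$-norm of $(\sum_i\lambda_i\|b_{i,s}\|_H^2)^{1/2}$ by $\mu(s)$. The first claim is then the Burkholder--Davis--Gundy inequality for fixed $t$. The second is the maximal inequality for stochastic convolutions. It holds for every $C_0$-semigroup if $q>2$ \cite[Proposition~7.3]{DPZ}, and for contraction semigroups, here $e^{-Lt}S_t$, if $q=2$ \cite[Theorem~6.10]{DPZ}. The drift is estimated by H\"older's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropReg}]
We may assume $q>2$. Existence, uniqueness, continuity, and $[X]^*_q\le C$ are the standard result for Lipschitz coefficients \cite[Theorem~7.2]{DPZ}. Define the Picard iterates by $X^{[0]}_t:=S_t\chi_0$ and
\[
X^{[n+1]}:=X^{[0]}+\mathcal I\big(F(\cdot,X^{[n]}),(B_i(\cdot,X^{[n]}))_i\big).
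\]
Lemma~\ref{LemConv} and induction give, for $n\ge1$,
\begin{equation}\label{EqPicard}
\|X_t-X^{[n-1]}_t\|_q^2\le\frac{(Ct)^{n}}{n!}\qquad\text{and hence}\qquad[X-X^{[n]}]^*_q\le\frac{C^n}{\sqrt{(n+1)!}} .
\end{equation}
Borel subsets of $V$ are Borel in $H$ by Kuratowski's theorem, so the coefficients restrict to Borel maps $[0,T]\times V\to V$. By Lemma~\ref{LemConv} in $V$, the functions $\mu_n(t):=\E\sup_{s\le t}\|X^{[n]}_s\|_V^q$ satisfy $\mu_0\le C$ and $\mu_{n+1}(t)\le C+C\int_0^t\mu_n$. Thus $\mu_n(t)\le Ce^{Ct}$ for all $n$. Closed balls of $V$ are weakly compact and therefore closed in $H$. So $\|\cdot\|_V$, extended by $+\infty$, is lower semicontinuous on $H$, and \eqref{EqPicard} with Fatou's lemma yields $\|X^*\|_q\le C$.

For $s<t$, the increment $X_t-X_s$ is the sum of $S_{t-s}X_s-X_s$ and of the convolution integrals over $[s,t]$. Both have $L^q$-norm at most $C\sqrt{t-s}$. The last claim follows from Kolmogorov's continuity theorem with $q$ large.
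\end{proof}

\subsection{Proof of Theorem~\ref{ThmCM}}

\subsubsection{Truncation of the chaos order}
Let $\mathscr P_K$ be the closed span of $\{x\xi_\alpha:x\in H,\ |\alpha|\le K\}$ in $L^2(\Omega;H)$. We use the following standard facts (see \cite[Chapter~1]{Nualart}). All $L^q$-norms with $2\le q<\infty$ are equivalent on $\mathscr P_K$. Conditioning on $\mathcal F_s$ preserves $\mathscr P_K$. It\^o integration maps integrands in the $k$-th chaos into the $(k+1)$-th chaos.

On an enlarged probability space, let $(\widetilde W^{(i)})$ be an independent copy of $(W^{(i)})$. For an $\mathcal F_T$-measurable $Y$ and $\vartheta\in\R$, let $Y^{(\vartheta)}$ be the same functional of the Brownian motions $\cos\vartheta\,W^{(i)}+\sin\vartheta\,\widetilde W^{(i)}$. Thus $X^{(\vartheta)}$ is the mild solution driven by them. Put
\[
\Delta_\delta^nY:=\sum_{l=0}^n(-1)^{n-l}\binom nlY^{(l\delta)} .
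\]

\begin{lemma}\label{LemDiff}
For $q\ge2$, $0\le n\le r$, $\delta\in(0,1]$, $t\in[0,T]$, and $G\in\{F,B_1,B_2,\dots\}$,
\[
\|\Delta^n_\delta X_t\|_q+\|\Delta^n_\delta G(t,X_t)\|_q\le C\delta^n .
\]
\end{lemma}
\begin{proof}
The case $n=0$ follows from Proposition~\ref{PropReg}. Let $n\ge1$ and assume the claim for all smaller orders and all $q$. Then every moment of $\Xi_t:=1+\sum_{k=1}^{n-1}\delta^{-k}\|\Delta_\delta^kX_t\|_H$ is bounded by a constant $C$. Newton's interpolation polynomial
\[
\mathsf p(\vartheta):=\sum_{k=0}^{n-1}\binom{\vartheta/\delta}{k}\Delta_\delta^kX_t
\]
satisfies $\mathsf p(l\delta)=X_t^{(l\delta)}$ for $0\le l<n$, and $X_t^{(n\delta)}-\mathsf p(n\delta)=\Delta^n_\delta X_t$. For $j\ge1$, its $j$-th derivative is bounded on $[0,n\delta]$ by $C\delta^{-j}\sum_{j\le k<n}\|\Delta_\delta^kX_t\|_H\le C\Xi_t$.

By the chain rule, the $(n-1)$-th derivative of $G(t,\mathsf p(\cdot))$ is therefore Lipschitz on $[0,n\delta]$ with constant $C\Xi_t^n$. So the $n$-th forward difference of $G(t,\mathsf p(\cdot))$ at $0$ has norm at most $C\Xi_t^n\delta^n$. Correcting the value at the last node gives
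\begin{equation}\label{EqChain}
\|\Delta^n_\delta G(t,X_t)\|_q\le L\|\Delta^n_\delta X_t\|_q+C\delta^n .
\end{equation}
By the discrete Leibniz rule, the $n$-th difference of $\vartheta\mapsto\cos\vartheta\,B_i(s,X_s^{(\vartheta)})$ at $0$ equals $\sum_{k=0}^n\binom nkc_k\Delta^k_\delta B_i(s,X_s)$ with numbers $|c_k|\le\delta^{n-k}$. The same holds with the sine. Take $n$-th differences in the mild equation for $X^{(\vartheta)}$ and apply Lemma~\ref{LemConv} in the joint filtration. With \eqref{EqChain} and the induction hypothesis, we get
\[
\|\Delta^n_\delta X_t\|_q^2\le C\delta^{2n}+C\int_0^t\|\Delta^n_\delta X_s\|_q^2\,ds .
\]
Gr\"onwall's inequality and \eqref{EqChain} complete the induction.
\end{proof}

\begin{lemma}\label{LemJackson}
Let $p\ge2$ and let $Y\in L^p(\Omega,\mathcal F_T;H)$ satisfy $\|Y\|_p\le1$ and $\|\Delta_\delta^rY\|_p\le\delta^r$ for all $\delta\in(0,1]$. Then, for every $K\in\N$,
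\[
d(Y):=\inf_{P\in\mathscr P_{K-1}}\|Y-P\|_p\le CK^{-r\theta_p/2}.
\]
\end{lemma}
\begin{proof}
We complexify $H$, which does not change $d(Y)$. For $|z|\le1$ define the Mehler operator by $\mathcal M_z(x\xi_\alpha):=z^{|\alpha|}x\xi_\alpha$. By complex hypercontractivity \cite{Epperson,Janson}, $\mathcal M_z$ is a contraction on the scalar $L^p$-space of one Gaussian variable whenever $(p-2)|1-z^2|\le p(1-|z|^2)$. This extends to countably many variables by Fubini's theorem and density. It extends to $H$-valued functions because bounded operators on $L^p$ have Hilbert-valued extensions of the same norm \cite[Theorem~2.1.9]{HNVW}.

The interior of this set of $z$ is the lens
\[
\mathcal L_p:=\Big\{z\ne\pm1:\ \Big|\arg\frac{1-z}{1+z}\Big|<\frac{\pi\theta_p}2\Big\},
\]
since the cosine of this argument is $(1-|z|^2)/|1-z^2|$. The formula
\[
\frac{1-\psi(z)}{1+\psi(z)}=\Big(\frac{1-z}{1+z}\Big)^{1/\theta_p}
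\]
defines a conformal map $\psi$ of $\mathcal L_p$ onto the unit disc. It fixes $0$ and is increasing on $[0,1)$.

Let $Y'\in L^p(\Omega,\mathcal F_T;H)$. The map $z\mapsto\mathcal M_zY'$ on $\mathcal L_p$ is holomorphic in $L^2$ and bounded by $\|Y'\|_p$ in $L^p$, so it is holomorphic in $L^p$. Its first $K$ Taylor coefficients at $0$ lie in $\mathscr P_{K-1}$. The Schwarz lemma in the quotient space $L^p/\mathscr P_{K-1}$ gives $d(\mathcal M_zY')\le|\psi(z)|^K\|Y'\|_p$. Since $\mathcal M_z$ preserves $\mathscr P_{K-1}$, we may take $Y'=Y-P$ and minimize over $P\in\mathscr P_{K-1}$ to get
\begin{equation}\label{EqSchwarz}
d(\mathcal M_zY)\le|\psi(z)|^Kd(Y),\qquad z\in\mathcal L_p .
\end{equation}

Set $\delta:=2(r/K)^{\theta_p/2}$. If $r\delta>1$, the claim follows from $d(Y)\le1$. Otherwise, for $1\le l\le r$, the inequality $\frac{1-a}{1+a}\le e^{-2a}$ for $a\ge0$ gives
\[
0\le\psi(\cos l\delta)\le\psi(\cos\delta)\le\exp\big(-2\tan(\delta/2)^{2/\theta_p}\big)\le e^{-2r/K}.
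\]
Mehler's formula states that $\E[Y^{(\vartheta)}|\mathcal F_T]=\mathcal M_{\cos\vartheta}Y$. Conditioning $\Delta_\delta^rY$ on $\mathcal F_T$ and using \eqref{EqSchwarz}, we obtain
\[
d(Y)\le\delta^r+\sum_{l=1}^r\binom rld(\mathcal M_{\cos l\delta}Y)\le\delta^r+2^re^{-2r}d(Y).
\]
Hence $d(Y)\le2\delta^r$.
\end{proof}

\begin{proposition}\label{PropK}
Let $p\ge2$ and $K\in\N$. There is a continuous process $\widetilde X$ with $[\widetilde X]_p^*<\infty$ and $\widetilde X_t\in\mathscr P_K$ for all $t$ such that $[X-\widetilde X]_p\le C\eta_K$ and, if $p$ is admissible, $[X-\widetilde X]_p^*\le C\eta_K$. For affine coefficients this holds with $C^K/\sqrt{(K+1)!}$ in place of $\eta_K$.
\end{proposition}
\begin{proof}
Take a grid $(s_l)$ in $[0,T]$ of mesh at most $\eta_K^2$. By Lemmas~\ref{LemDiff} and~\ref{LemJackson}, for each $G\in\{F,B_1,B_2,\dots\}$ and each $l$ there is $Y_{G,l}\in\mathscr P_{K-1}$ with $\|G(s_l,X_{s_l})-Y_{G,l}\|_p\le C\eta_K$. Put $\widetilde G_s:=\E[Y_{G,l}|\mathcal F_{s_l}]$ for $s\in(s_l,s_{l+1}]$. This process is predictable with values in $\mathscr P_{K-1}$. Proposition~\ref{PropReg} and Assumption~\ref{Ass} give $\|G(s,X_s)-\widetilde G_s\|_p\le C\eta_K$.

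Define $\widetilde X_t:=S_t\chi_0+\mathcal I_t(\widetilde F,(\widetilde B_i)_i)\in\mathscr P_K$. By the equivalence of norms on $\mathscr P_{K-1}$, the integrands are bounded in every $L^q$. So Lemma~\ref{LemConv} yields continuity and $[\widetilde X]_p^*<\infty$. Applied to $X-\widetilde X$, it yields both error bounds.

In the affine case, $X^{[n]}_t\in\mathscr P_n$ by induction. We take $\widetilde X:=X^{[K]}$ and use \eqref{EqPicard}.
\end{proof}

\subsubsection{Truncation of the basis in time}
For a finitely supported $y\in\R^{\N\times\N}$ and an $\mathcal F_T$-measurable $Y$, let $Y^y$ be obtained by replacing each $\xi_{i,j}$ with $\xi_{i,j}+y_{i,j}$. This is the Cameron--Martin shift of $W^{(i)}$ by $\int_0^\cdot\phi_i(s)ds$, where $\phi_i:=\sum_jy_{i,j}g_j$. For a finite $\Gamma\subset\N^2$, let $\E_\Gamma$ integrate out the variables $\xi_\Gamma:=(\xi_{i,j})_{(i,j)\in\Gamma}$. We write $\zeta$ for a standard Gaussian vector in $\R^\Gamma$ that is independent of $\mathcal F_T$.

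\begin{lemma}\label{LemPisier}
Let $E$ be a separable Banach space, let $p\ge2$, and let $Y\in L^p(\Omega,\mathcal F_T;E)$. Suppose that a measurable function $\Theta$ satisfies $\limsup_{\varepsilon\downarrow0}\varepsilon^{-p}\E\|Y^{\varepsilon y}-Y\|_E^p\le\Theta(y)$ for all $y\in\R^\Gamma$. Then
\[
\E\|Y-\E_\Gamma Y\|_E^p\le(\pi/2)^p\,\E\Theta(\zeta).
\]
\end{lemma}
\begin{proof}
The Maurey--Pisier inequality \cite[Theorem~2.2]{Pisier} states that
\[
\E\|f(\xi_\Gamma)-\E f(\xi_\Gamma)\|_E^p\le(\pi/2)^p\,\E\|Df(\xi_\Gamma)\zeta\|_E^p
\]
for $f\in C^1(\R^\Gamma;E)$ with $f(\xi_\Gamma)$ integrable. Write $Y=f(\xi_\Gamma,\xi')$, where $\xi'$ collects the remaining variables. For $a\in(0,1)$ put $f_a(x,x'):=\E f(ax+\sqrt{1-a^2}\,\zeta,x')$. For almost every $x'$ this function is smooth in $x$. By Fatou's lemma and Jensen's inequality,
\[
\E\|D_xf_a(\xi_\Gamma,\xi')y\|_E^p\le\liminf_{\varepsilon\downarrow0}\varepsilon^{-p}\,\E\|Y^{a\varepsilon y}-Y\|_E^p\le\Theta(y).
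\]
Applying the Maurey--Pisier inequality conditionally on $\xi'$ proves the claim for $f_a(\xi_\Gamma,\xi')$. These variables converge to $Y$ in $L^p$ as $a\uparrow1$.
\end{proof}

We bound the difference quotients of $X$ by the process
\begin{equation}\label{EqR}
R_t^y:=\sum_{i,j}y_{i,j}\sqrt{\lambda_i}\int_0^Tk_{i,t}(s)g_j(s)\,ds,\qquad k_{i,t}(s):=\mathbf 1_{[0,t]}(s)S_{t-s}B_i(s,X_s),
\end{equation}
which is linear in $y$.

\begin{lemma}\label{LemShift}
Let $p\ge2$, let $y$ be finitely supported, and let $\varepsilon>0$ satisfy $\varepsilon\|y\|_{\ell^2}\le1$. Then $Y:=(X^{\varepsilon y}-X)/\varepsilon$ satisfies
\[
\|Y_t\|_p^p\le C\|R_t^y\|_p^p+C\int_0^T\|R^y_s\|_p^p\,ds\qquad\text{and, if $p>2$,}\qquad[Y]_p^*\le C[R^y]_p^* .
\]
\end{lemma}
\begin{proof}
The Cameron--Martin density has all moments, so $[Y]_p^*<\infty$. By Girsanov's theorem, $X^{\varepsilon y}$ solves the mild equation with the additional drift $\varepsilon\sum_i\sqrt{\lambda_i}\phi_i(s)B_i(s,X_s^{\varepsilon y})$. Put
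\[
f_s:=\frac{F(s,X_s^{\varepsilon y})-F(s,X_s)}\varepsilon,\qquad b_{i,s}:=\frac{B_i(s,X_s^{\varepsilon y})-B_i(s,X_s)}\varepsilon .
\]
These have norm at most $L\|Y_s\|_H$, and
\[
Y_t=R_t^y+\mathcal I_t(f,b)+\varepsilon\sum_i\sqrt{\lambda_i}\int_0^t\phi_i(s)S_{t-s}b_{i,s}\,ds .
\]
By the Cauchy--Schwarz inequality, the last term has norm at most $L^2\sqrt{C_\lambda}(\int_0^t\|Y_s\|_H^2ds)^{1/2}$. Lemma~\ref{LemConv} now gives
\[
\|Y_t\|_p^p\le C\|R^y_t\|_p^p+C\int_0^t\|Y_s\|_p^p\,ds,\qquad([Y]^*_p)^p\le C([R^y]^*_p)^p+C\int_0^T\|Y_s\|_p^p\,ds,
\]
the second inequality for $p>2$. By Gr\"onwall's inequality, the first one implies $\int_0^T\|Y_s\|_p^pds\le C\int_0^T\|R_s^y\|_p^pds$. Inserting this proves both claims.
\end{proof}

\begin{lemma}\label{LemKernel}
For every $J\in\N_0$ there is an $\mathcal F_T$-measurable $\Sigma_J$ with $\|\Sigma_J\|_q\le C\sqrt{\kappa_J}$ for all $q\ge2$ such that, almost surely, for all $i\in\N$ and $t,t'\in[0,T]$,
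\[
\|k_{i,t}-P_Jk_{i,t}\|_{L^2}\le\Sigma_J,\qquad\|k_{i,t}-k_{i,t'}\|_{L^2}\le CX^*|t-t'|^{1/2}.
\]
\end{lemma}
\begin{proof}
We have $\|k_{i,t}(s)\|_H\le CX^*$. For $s\le t'<t$, Assumption~\ref{Ass} gives $\|k_{i,t}(s)-k_{i,t'}(s)\|_H\le CX^*\sqrt{t-t'}$. These two bounds prove the second inequality.

For the first, write $\kappa:=\kappa_J<T$ and $k:=k_{i,t}\mathbf 1_{[0,T-\kappa]}$, extended by zero to $\R$. Then $\|k_{i,t}-k\|_{L^2}\le CX^*\sqrt\kappa$. Let $0<a\le\kappa$. The set of $s$ for which exactly one of $s$ and $s-a$ lies in $[0,\min(t,T-\kappa)]$ has measure at most $2a$. If both lie there, then
\[
k(s)-k(s-a)=S_{t-s}\big(B_i(s,X_s)-S_aB_i(s-a,X_{s-a})\big),
\]
which has norm at most $C(\|X_s-X_{s-a}\|_H+\sqrt a\,X^*)$. Consequently,
\[
\|k-k(\cdot-a)\|_{L^2}\le C\Psi_a,\qquad\Psi_a:=\sqrt a\,X^*+\Big(\int_a^T\|X_s-X_{s-a}\|_H^2\,ds\Big)^{1/2}.
\]
The variable $\Psi_a$ does not depend on $i$ or $t$, and $\|\Psi_a\|_q\le C\sqrt a$ by Proposition~\ref{PropReg}.

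The average $\bar k(s):=\kappa^{-1}\int_0^\kappa k(s-a)\,da$ vanishes at $0$ and at $T$, and $\kappa\bar k'=k-k(\cdot-\kappa)$. Applying \eqref{EqKappa} to its coordinates in an orthonormal basis of $H$ gives $\|\bar k-P_J\bar k\|_{L^2}\le C\Psi_\kappa$. Therefore
\[
\|k_{i,t}-P_Jk_{i,t}\|_{L^2}\le\|k_{i,t}-k\|_{L^2}+\|k-\bar k\|_{L^2}+\|\bar k-P_J\bar k\|_{L^2}\le C\Big(\Psi_\kappa+\frac1\kappa\int_0^\kappa\Psi_a\,da\Big).
\]
We take the right-hand side as $\Sigma_J$.
\end{proof}

\begin{proposition}\label{PropJ}
Let $\mathcal G_J:=\sigma(\xi_{i,j}:i\in\N,\ j\le J)$. For every $p\ge2$,
\[
\big[X-\E[X|\mathcal G_J]\big]_p\le C\sqrt{\kappa_J},\qquad\big[X-\E[X|\mathcal G_J]\big]^*_p\le C\sqrt{\kappa_J\log(T/\kappa_J)} .
\]
\end{proposition}
\begin{proof}
We may assume $p>2$. Let $\Gamma:=\{(i,j):i\le n,\ J<j\le n\}$. Given $\mathcal F_T$, the process $R^\zeta$ is centered Gaussian. A centered Gaussian vector $Y$ in a Hilbert space satisfies $\|Y\|_q\le\sqrt q\,\|Y\|_2$. So Parseval's identity and Lemma~\ref{LemKernel} give, for all $q\ge2$,
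\begin{equation}\label{EqGauss}
\E\big[\|R^\zeta_t\|_H^q\,\big|\,\mathcal F_T\big]^{1/q}\le\sqrt{qC_\lambda}\,\Sigma_J,\qquad\|R_t^\zeta-R_{t'}^\zeta\|_q\le C_q|t-t'|^{1/2}.
\end{equation}
The first bound yields $[R^\zeta]_p\le C\sqrt{\kappa_J}$. The second, with Kolmogorov's theorem, yields $\||R^\zeta|_{1/4}\|_p\le C$.

For $M\in\N$, $t_l:=lT/M$, and any $f:[0,T]\to H$,
\begin{equation}\label{EqGrid}
\sup_t\|f(t)\|_H\le\max_{1\le l\le M}\|f(t_l)\|_H+(T/M)^{1/4}|f|_{1/4}.
\end{equation}
Choose $M:=\lceil(T/\kappa_J)^2\rceil$ and $q:=p+\log M$. Bounding the maximum by an $\ell^q$-norm and using the first part of \eqref{EqGauss}, we get
\[
\E\big[\max_l\|R^\zeta_{t_l}\|_H^p\,\big|\,\mathcal F_T\big]^{1/p}\le M^{1/q}\sqrt{qC_\lambda}\,\Sigma_J\le e\sqrt{qC_\lambda}\,\Sigma_J .
\]
Since $\log(T/\kappa_J)\ge1$, it follows that $[R^\zeta]_p^*\le C\sqrt{\kappa_J\log(T/\kappa_J)}$.

Apply Lemma~\ref{LemPisier} to $X_t$ with $E=H$, and to $X$ with $E=C^0([0,T];H)$, taking $\Theta$ from Lemma~\ref{LemShift}. This proves both assertions with $\E_\Gamma X$ in place of $\E[X|\mathcal G_J]$, uniformly in $n$. Finally, $\E_\Gamma Y\to\E[Y|\mathcal G_J]$ in $L^p(\Omega,\mathcal F_T;E)$ as $n\to\infty$. Indeed, these operators are contractions, and they eventually agree on each function of finitely many $\xi_{i,j}$. Such functions are dense.
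\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmCM}]
Let $\bar X$ solve \eqref{SPDE} with $B_i$ replaced by $0$ for $i>I$. This equation satisfies Assumption~\ref{Ass} with the same constants. For $q>2$, Lemma~\ref{LemConv} applies to $X-\bar X$ with $\mu(s)\le C(\|X_s-\bar X_s\|_q+\tau_I)$. Gr\"onwall's inequality gives $[X-\bar X]_q^*\le C\tau_I$, and hence $[X-\bar X]_p^*\le C\tau_I$.

Let $\E_{I,J}$ be the conditional expectation given $\mathcal G_{I,J}:=\sigma(\xi_{i,j}:i\le I,\ j\le J)$. It is a contraction for both $[\cdot]_p$ and $[\cdot]_p^*$. Since $\bar X$ depends only on $W^{(1)},\dots,W^{(I)}$, we have $\E_{I,J}\bar X=\E[\bar X|\mathcal G_J]$. With $\widetilde X$ from Proposition~\ref{PropK}, put $\widehat X:=\E_{I,J}\widetilde X$. Since $\widetilde X_t\in\mathscr P_K$, this process has the required form, with continuous coefficients $\widehat x_\alpha(t)=\E[\widetilde X_t\xi_\alpha]$. Now
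\[
X-\widehat X=(\mathrm{id}-\E_{I,J})(X-\bar X)+\big(\bar X-\E[\bar X|\mathcal G_J]\big)+\E_{I,J}(X-\widetilde X).
\]
The first term is bounded by $C\tau_I$. The second is bounded by Proposition~\ref{PropJ} for $\bar X$, and the third by Proposition~\ref{PropK}.
\end{proof}

\subsection{Proof of Theorem~\ref{ThmDet} and Corollary~\ref{CorTime}}

\begin{proof}[Proof of Theorem~\ref{ThmDet}]
Let $\Pi$ be the orthogonal projection of $H$ onto $\mathcal H_N$, and put $\varphi_\alpha:=\Pi\widehat x_\alpha$ with $\widehat x_\alpha$ from Theorem~\ref{ThmCM}. Then $\sum_\alpha\varphi_\alpha\xi_\alpha=\Pi\widehat X$ and
\begin{equation}\label{EqSplit}
\|X_t-\Pi\widehat X_t\|_H\le\|X_t-\Pi X_t\|_H+\|X_t-\widehat X_t\|_H .
\end{equation}
The first term is at most $\omega(\mathcal H_N)X^*$. Proposition~\ref{PropReg} and Theorem~\ref{ThmCM} give the result.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorTime}]
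Define $\beta\in(0,\frac12)$ by $1/\nu=1/\beta+m/s$. Put $n_0:=\lfloor N^{\nu/\beta}\rfloor$ and $n_1:=\lfloor N^{\nu/s}\rfloor$, so that $n_0n_1^m\le N$. Let $\Pi$ be the orthogonal projection of $H$ onto the polynomials of degree less than $n_1$ in each variable. Let $\mathcal T$ be Jackson's positive linear operator into the polynomials in $t$ of degree less than $n_0$; it is a contraction on $C^0([0,T];H)$. The classical Jackson estimates are
\[
\|v-\Pi v\|_H\le C'n_1^{-s}\|v\|_V,\qquad\sup_t\|f(t)-\mathcal Tf(t)\|_H\le C'n_0^{-\beta}|f|_\beta .
\]
Together with \eqref{EqSplit}, they give
\[
[X-\mathcal T\Pi\widehat X]_p^*\le[X-\mathcal TX]_p^*+[X-\Pi\widehat X]_p^*\le C'(\mathcal E^*_{I,J,K}+N^{-\nu}).
\]

We approximate the finitely many polynomials $\mathcal T\Pi\widehat x_\alpha$ by the method of \cite{Mhaskar}. Each derivative of $\rho$ has only countably many zeros, so there is $b$ with $\rho^{(l)}(-b)\ne0$ for all $l\ge0$. Let $\mu=(\mu_0,\mu_1)$ belong to $\mathcal A:=\{0,\dots,n_0-1\}\times\{0,\dots,n_1-1\}^m$. The derivative of order $\mu$ of $(a_0,a_1)\mapsto\rho(a_0t+a_1^\top u-b)$ at $0$ is $\rho^{(|\mu|)}(-b)t^{\mu_0}u^{\mu_1}$. As $\delta\to0$, it is the uniform limit on $[0,T]\times U$ of forward difference quotients that use only weights in $\delta\mathcal A$. Since $|\mathcal A|\le N$, a sufficiently small $\delta$ gives the required networks.
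\end{proof}

\subsection{Proof of Theorem~\ref{ThmRand}}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the random space $\mathcal H_N$, and put $\Phi_\alpha:=\Pi\widehat x_\alpha$. The readouts can be computed with the pseudo-inverse of the Gram matrix, so they are measurable in the hidden parameters and continuous in time. By \eqref{EqSplit}, it remains to estimate $X-\Pi X$.

We claim that, for all $v\in V$ and $n\in\N$,
\begin{equation}\label{EqBoost}
\|v-\Pi v\|_{2n}\le C_\rho(2n/N)^\nu\|v\|_V .
\end{equation}
For $n>N$ this follows from $\|v-\Pi v\|_H\le\|v\|_V$. For $n\le N$, form $n$ disjoint groups of $\lfloor N/n\rfloor\ge N/(2n)$ neurons. Let $d_l$ be the distance of $v$ from the hidden layer formed by the $l$-th group. Then $\|v-\Pi v\|_H^{2n}\le d_1^2\cdots d_n^2$ and the $d_l$ are independent. So Assumption~\ref{AssRN} implies \eqref{EqBoost}.

Since $X$ is independent of $\Pi$, we may apply \eqref{EqBoost} conditionally on $\mathcal F_T$. With $n=\lceil p\rceil$ we obtain $[X-\Pi X]_p\le CC_\rho N^{-\nu}$. For the pathwise bound, take $M:=\lceil N^{4\nu}\rceil$ and $n:=\lceil p+\log M\rceil$. Then
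\[
\E\big[\max_{1\le l\le M}\|X_{t_l}-\Pi X_{t_l}\|_H^p\,\big|\,\mathcal F_T\big]^{1/p}\le eC_\rho(2n/N)^\nu X^* .
\]
We conclude by \eqref{EqGrid}, the bound $|X-\Pi X|_{1/4}\le|X|_{1/4}$, and Proposition~\ref{PropReg}.
\end{proof}

\subsection{Proof of Theorem~\ref{ThmLow}}
Fix $v_1,v_2\in V$ that are orthonormal in $H$, and write $\mathscr W(f):=\int_0^Tf\,dW^{(1)}$. In all examples below, $A=0$ and all data that are not specified are zero. The number $c_0>0$ is chosen so small, depending only on $T,\lambda_1,v_1,v_2$, that Assumption~\ref{Ass} holds. Letters $c$ denote positive constants.

One family of examples is used twice. Divide $[0,T/2]$ into $M$ equal intervals, and let $u_1,\dots,u_M$ be the $L^2$-normalized tent functions on them. For any choice of signs, $u:=\sum_l\pm u_l$ is bounded by $CM^{1/2}$ and is Lipschitz with constant $CM^{3/2}$. Hence $|u/M|_{1/2}\le C$, and
\begin{equation}\label{EqTent}
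B_1(t,x):=c_0\lambda_1^{-1/2}M^{-1}u(t)v_1
\end{equation}
satisfies Assumption~\ref{Ass} for all $M$ and all signs.

\begin{proof}[Proof of Theorem~\ref{ThmLow}]
The upper bounds follow from Theorem~\ref{ThmDet}, because $\kappa\log(T/\kappa)$ is increasing on $(0,T/\pi]$. For the lower bounds it suffices to treat each summand separately. Every approximation is $\mathcal G_{I,J}$-measurable, belongs to $\mathscr P_K$ at each time, and takes values in $\mathcal H_N$.

\emph{The network term.} The constant solutions $X=\chi_0$ with $\|\chi_0\|_V\le1$ give $\omega(\mathcal H_N)$.

\emph{The term in $I$.} Take $B_i:=c_0v_1$ whenever $\lambda_i>0$. Then $\|X_T-\E_{I,J}X_T\|_2\ge c_0\sqrt T\,\tau_I$.

\emph{The term in $J$ at time $T$.} Take \eqref{EqTent} with $M=2J$. The average of $\|u-P_Ju\|_{L^2}^2$ over the signs is $M-\sum_l\|P_Ju_l\|_{L^2}^2\ge J$. For suitable signs, $X_T=c_0M^{-1}\mathscr W(u)v_1$ therefore satisfies $\|X_T-\E_{I,J}X_T\|_2\ge c_0/(2\sqrt J)$.

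\emph{The pathwise term in $J$.} Take $B_1:=c_0\lambda_1^{-1/2}v_1$, so that $X=c_0W^{(1)}v_1$. The lower bound for Brownian motion is classical (cf.\ \cite{MW}), and we include the short argument. Any approximation has error at least $\frac12[X-\E_{I,J}X]_2^*$. Let $f_1,\dots,f_M$ be the $L^2$-normalized indicators of $M=2J$ equal subintervals of $[0,T]$. Let $P$ be the orthogonal projection onto $\linspan\{f_l\}\cap\ker P_J$, a space of dimension at least $M/2$. The increments of $X-\E_{I,J}X$ over these intervals are $c_0\sqrt{T/M}\,\mathscr W(f_l-P_Jf_l)v_1$. Conditioning on the variables $\mathscr W(Pf)$, $f\in L^2([0,T])$, gives
\[
[X-\E_{I,J}X]_2^*\ge\frac{c_0}2\sqrt{T/M}\;\E\max_l|\mathscr W(Pf_l)| .
\]
Since $\sum_l\|Pf_l\|_{L^2}^2\ge M/2$, at least $M/3$ indices satisfy $\|Pf_l\|_{L^2}^2\ge\frac14$. By Bessel's inequality, for each $l$ at most $64$ indices $l'$ satisfy $\langle Pf_l,Pf_{l'}\rangle=\langle Pf_l,f_{l'}\rangle\ge\frac18$. A greedy selection gives at least $M/192$ vectors $Pf_l$ which, together with $0$, have mutual distances at least $\frac12$. Sudakov's inequality \cite[Theorem~3.18]{LT} bounds the expected maximum of $n$ centered jointly Gaussian variables with such $L^2$-distances from below by $c\sqrt{\log n}$. Thus $\E\max_l|\mathscr W(Pf_l)|\ge c\sqrt{\log(eJ)}$.

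\emph{The term in $K$.} Let $a:=\sqrt{32K/T}$, where we may assume $c_0\le\sqrt{32/T}$, and take
\[
B_1(t,x):=c_0\lambda_1^{-1/2}\Big(v_1+(c_0/a)^r\sin\big(a\langle x,v_1\rangle_H/c_0\big)v_2\Big).
\]
Its derivatives of orders $1,\dots,r$ are bounded by $c_0\lambda_1^{-1/2}$, and
\[
\langle X_T,v_2\rangle_H=c_0(c_0/a)^r\int_0^T\sin(aW_s^{(1)})\,dW_s^{(1)} .
\]
With $\mu:=a^2s$, the $k$-th chaos component of $\sin(aW_s^{(1)})$ has squared norm $e^{-\mu}\mu^k/k!$ for odd $k$ and vanishes for even $k$. For $s\ge T/2$ we have $\mu\ge16K$. By Chebyshev's inequality for the Poisson distribution, the sum of these squared norms over $k\ge K$ is at least
\[
\frac{1-e^{-2\mu}}2-\frac\mu{(\mu-K)^2}\ge\frac14 .
\]
It\^o's isometry shows that the distance of $X_T$ from $\mathscr P_K$ is at least $c_0(c_0/a)^r\sqrt{T/8}=cK^{-r/2}$.

Only this last example is not affine. In the affine class, take $B_1(t,x):=x$ and $\chi_0:=c_0v_1$ instead. The $(K+1)$-th chaos component of $X_T=c_0\exp(\sqrt{\lambda_1}W^{(1)}_T-\lambda_1T/2)v_1$ has squared norm $c_0^2(\lambda_1T)^{K+1}/(K+1)!$.
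\end{proof}

\subsection{Proof of Theorem~\ref{ThmSparse}}
Weighted Hermite truncations of Lipschitz operators are studied in \cite{AGM,Liu}. Weights of the shape used below, and the same counting argument, appear in \cite[Proposition~2]{Liu}. Those results do not apply directly, since $X$ need not be a Lipschitz function of the noise. We use \eqref{EqTail} instead.

\begin{proof}[Proof of Theorem~\ref{ThmSparse}]
(i) Let $y$ be the unit vector with index $(i,j)$. The Cameron--Martin formula and $h_{k+1}(z)=zh_k(z)-h_k'(z)$ give
\[
\frac d{d\varepsilon}\Big|_{\varepsilon=0}\E[X_t^{\varepsilon y}\xi_\alpha]=\sqrt{\alpha_{i,j}+1}\;x_{\alpha+y}(t).
\]
By Parseval's identity, Fatou's lemma, and Lemma~\ref{LemShift},
\[
E_{i,j}:=\sum_\alpha\alpha_{i,j}\|x_\alpha(t)\|_H^2\le C\|R_t^y\|_2^2+C\int_0^T\|R_s^y\|_2^2\,ds .
\]
Summing over $j$ and using \eqref{EqR} and Lemma~\ref{LemKernel}, we obtain
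\begin{equation}\label{EqTail}
\sum_{j\ge J}E_{i,j}\le C\lambda_i\kappa_{J-1}\le C\lambda_i/J\qquad\text{for all }i,J\in\N .
\end{equation}
In particular, we may discard all rows $i$ with $\lambda_i=0$.

Let $w(z):=\min(z^2,\sqrt z)$. For $\beta>0$ put $\beta_i:=\beta\sqrt{\lambda_i}$ and
\[
\Lambda:=\Big\{\alpha:\ \sum_{i,j}\alpha_{i,j}\,w(j/\beta_i)\le\beta\Big\}.
\]
We group the indices $j$ into blocks $[2^l,2^{l+1})$ and write $z_{i,l}:=2^{l+1}/\beta_i$. Then \eqref{EqTail} gives
\[
\sum_{\alpha\notin\Lambda}\|x_\alpha(t)\|_H^2\le\frac1\beta\sum_{i,j}w(j/\beta_i)E_{i,j}\le\frac C\beta\sum_i\frac{\lambda_i}{\beta_i}\sum_{l\ge0}\min\big(z_{i,l},z_{i,l}^{-1/2}\big)\le\frac C{\beta^2}\sum_i\sqrt{\lambda_i},
\]
because the sum over $l$ is bounded by two geometric series. The function $-\log(1-e^{-w})$ is decreasing and has a finite integral $C_w$ over $(0,\infty)$. Hence
\[
|\Lambda|\le\sum_\alpha e^{\beta-\sum_{i,j}\alpha_{i,j}w(j/\beta_i)}=e^\beta\prod_{i,j}\big(1-e^{-w(j/\beta_i)}\big)^{-1}\le\exp\Big(\beta+C_w\sum_i\beta_i\Big).
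\]
The choice $\beta:=\log n/(1+C_w\sum_i\sqrt{\lambda_i})$ proves (i).

(ii) Let $M:=\lceil4\log(4n)\rceil$. Take $B_1$ from \eqref{EqTent} and
\[
F(t,x):=c_0^2M^{-1}(t-T/2)^+\sin\big(M\langle x,v_1\rangle_H/c_0\big)v_2 .
\]
This equation satisfies Assumption~\ref{Ass} with $r=1$. For $t\ge T/2$ we have $\langle X_t,v_1\rangle_H=c_0M^{-1}\mathscr W(u)$, so that
\[
\langle X_T,v_2\rangle_H=\frac{c_0^2T^2}{8M}\sin\mathscr W(u).
\]

We choose the signs so that $u$ is spread over many basis functions. Put $a_j:=\langle u,g_j\rangle$ and $\sigma_j^2:=\sum_l\langle u_l,g_j\rangle^2$. Then $\sigma_j^2\le1$ and $\sum_j\sigma_j^2=M$. For independent uniform signs, $a_j$ has second moment $\sigma_j^2$ and fourth moment at most $3\sigma_j^4$. Since $\min(z,1)\ge z-z^2/4$, the mean of $\min(a_j^2,1)$ is at least $\sigma_j^2/4$. So we can fix signs with $\sum_j\min(a_j^2,1)\ge M/4$.

For $\mu\ge0$ and $k\in\N_0$ we have $e^{-\mu}\mu^k/k!\le e^{-\min(\mu,1)}$. This is clear for $k=0$, and for $k\ge1$ the left-hand side is at most $e^{-k}k^k/k!\le e^{-1}$. The generating function of the Hermite polynomials now gives, for every $\alpha\in\J$,
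\[
\big|\E[\xi_\alpha\sin\mathscr W(u)]\big|^2\le\big|\E[\xi_\alpha e^{\mathrm i\mathscr W(u)}]\big|^2\le\prod_je^{-a_j^2}\frac{a_j^{2\alpha_{1,j}}}{\alpha_{1,j}!}\le e^{-M/4}\le\frac1{4n}.
\]
On the other hand, $\E[\sin^2\mathscr W(u)]=(1-e^{-2M})/2\ge\frac14+\frac19$. Any $n$ Wick polynomials therefore leave an $L^2$-error of at least $\frac13$ in $\sin\mathscr W(u)$. The error in $X_T$ is at least $c_0^2T^2/(24M)\ge c/\log n$.
\end{proof}

\end{document}
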